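# How Much Can GSNR Expedite Federated Learning? A Capacity Theorem for Small Learning Rates Near a Minimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedGSNR, due to Tan, Zhao, Li and Xu, assigns local updates to clients according to their gradient signal to noise ratio (GSNR), with the aim of reaching a channel capacity. That capacity is an analogy, and it leaves open whether another assignment converges faster. This paper gives it an operational meaning. We assume that all clients are available, that the budget of local updates is fixed, and that gradient statistics are exact. We work at small learning rates, near a nondegenerate minimizer where the client gradients are affinely independent. Let $\lambda_1\le\lambda_2$ be the two smallest Hessian eigenvalues, so that FedAvg has rate $\lambda_1$. We define the capacity $\mathcal C$ as a constrained eigenvalue of the Hessian and prove that large-batch FedGSNR has rate exactly $\mathcal C$. If $2\mathcal C<\lambda_1+\lambda_2$, no rule that favors the currently better-aligned clients has a higher rate, even with full knowledge of the losses. This threshold cannot be raised: for any $0<\lambda_1<\mathcal C<\lambda_2$ with $2\mathcal C>\lambda_1+\lambda_2$, we construct quadratic problems and such rules with arbitrarily high rates. Finally, along the limiting flow of FedGSNR from most nearby starting points, GSNR eventually ranks the most heterogeneous client first.**

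***Index Terms*—Federated learning, local updates, gradient signal to noise ratio, lower bounds, contribution evaluation.**

## I. Introduction

In federated learning (FL), clients train one model by alternating local gradient steps with averaging at a server [2]. On non-iid data their gradients disagree. One response is to correct the local gradients [3]. Another is to change how much work each client does, although unequal work can change the objective being minimized [4].

Tan et al. [1] argue that well-chosen unequal work helps. They split each local gradient into components parallel and orthogonal to the global gradient, and call the ratio of their lengths the GSNR. Their algorithm, FedGSNR, gives each client the number of steps with which its update best approximates a global update. By analogy with Shannon's formula, they describe this choice as reaching a channel capacity.

This optimality concerns one client in one round. The convergence bound in [1] is $\mathcal O(1/\sqrt T)$, which does not separate FedGSNR from FedAvg. It is therefore unclear how much faster FedGSNR is, and whether another use of the same budget could be faster still.

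We study both questions for small learning rates, the regime in which [1] derives its rule, and near a minimizer $w^*$. Let $H$ be the Hessian at $w^*$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Let $\mathcal V$ be the span of the client gradients there. We define the *capacity* $\mathcal C$ by

$$\frac1{\mathcal C}=\max\{x^TH^{-1}x:\ \|x\|=1,\ x\perp\mathcal V\}.\tag{1}$$

Unequal work moves the model along $\mathcal V$ at a speed of order one, whereas equal work moves it at a speed proportional to the error. A rule can thus remove the component of the global gradient in $\mathcal V$ almost for free, and the remainder decays at rate $\mathcal C$. The difficulty for a lower bound is that a rule may instead keep this component, change its direction, and use it later.

Under the assumptions of Section III, we prove the following.

- **Converse.** If $2\mathcal C<\lambda_1+\lambda_2$, every rule that orders the clients by their current alignment has rate at most $\mathcal C$. The rule may be discontinuous, depend on the history, and know all the losses. The bound covers local SGD at a fixed learning rate $\eta$, for squared errors $\epsilon\gg\eta$.
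- **Achievability.** Large-batch FedGSNR with a fixed budget has rate exactly $\mathcal C$, with no spectral condition. Its speedup over FedAvg is at most $1+\mathrm{GSNR}_*^2$, where $\mathrm{GSNR}_*$ measures the alignment of $\mathcal V$ with the flattest direction of $H$.
- **Sharpness.** For $\lambda_1<\mathcal C<\lambda_2$ with $2\mathcal C>\lambda_1+\lambda_2$, no bound on such rules in terms of these three numbers exists.
- **Contribution evaluation.** Along the limiting flow of large-batch FedGSNR from most nearby starts, the allocation becomes uniform and the GSNR of client $k$ becomes proportional to $\|\nabla F_k(w^*)\|$.

Section II discusses earlier work, and Section III defines the model. Section IV develops the tools for the rate theorems of Section V. Section VI treats GSNR as a score, and Section VII concludes.

## II. Related Work

### A. Alignment and Lower Bounds in FL

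Before FedGSNR, Nguyen et al. [5] and Wu and Wang [6] used gradient alignment to select or weight clients. Their guarantees, like that of [1], are upper bounds on the error. Xu et al. [7] use gradient cosines to value clients.

The lower bounds of Glasgow et al. [8] and Patel et al. [9], [10] for local SGD concern equal numbers of local steps and worst-case losses. Wang [11] bounds the bias of a fixed local filter shared by all clients, and excludes client-dependent or changing filters. Our converse concerns adaptive, client-specific work and holds on each instance satisfying its hypotheses. We know of no earlier exact rate or matching converse for these rules.

### B. Deflation and Feedback Control

The number (1) is the smallest nonzero eigenvalue of a deflated matrix in the sense of Nicolaides [12]. In control terms it corresponds to a transmission zero, and high-gain linear feedback is known to produce such zeros as decay rates [13]. These facts suggest our achievability result. Indefinite Lyapunov functions that are compatible with passive feedback come from dominance theory; see Forni and Sepulchre [14]. Our converse uses that idea, with corrections for unequal client Hessians and for rules that are only approximately passive.

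Pulsed damping can give arbitrarily fast decay in second-order equations [15], and time-dependent barriers can speed up thermal relaxation [16]. Our example is in the same spirit, and it works for all parameters $\lambda_1<\mathcal C<\lambda_2$ beyond the threshold.

## III. Preliminary

### A. Local Updates Under a Fixed Budget

There are $K\ge2$ clients with weights $p_k>0$ summing to one, and $F=\sum_kp_kF_k$ on $\mathbb R^d$. At a model $w$, write

$$g_k=\nabla F_k(w),\qquad g=\nabla F(w),\qquad s_k=\langle g_k,g\rangle .$$

If $\theta_k$ is the angle between $g_k$ and $g$, then $\mathrm{GSNR}_k=\max(0,\cot\theta_k)$. We write $\operatorname{osc}(s)=\max_ks_k-\min_ks_k$, and likewise for other vectors. The following assumptions hold throughout.

*Assumption 1 (Smoothness and Noise):* Each $F_k$ is $C^3$ and has a Lipschitz gradient. Given the past, each stochastic gradient is unbiased, with uniformly bounded variance.

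*Assumption 2 (Nondegeneracy):* We have $\nabla F(w^*)=0$, $H=\nabla^2F(w^*)\succ0$ and $d\ge K$. The vectors $v_k=\nabla F_k(w^*)$ are affinely independent.

Since $\sum_kp_kv_k=0$, the space $\mathcal V=\operatorname{span}\{v_k\}$ has dimension $K-1$ and every $v_k$ is nonzero. We translate so that $w^*=0$.

In round $r$, a *rule* chooses step counts $E_k\in\{0,\dots,E_{\max}\}$ and aggregation weights $\tilde p_k\ge0$ summing to one, possibly at random. Client $k$ takes $E_k$ SGD steps of size $\eta$ from $w_r$. The server forms $w_{r+1}$ as the $\tilde p$-average of the results.

Let $\mathbb E_r$ denote expectation given the history before round $r$. For a fixed budget $E$, define the *shares* and the budget constraint by

$$a_k=\frac{\mathbb E_r[\tilde p_kE_k]}{p_kE},\qquad \sum_kp_ka_k=1 .$$

We take $E_{\max}\ge\lceil E/\min_kp_k\rceil$. Any shares can then be realized with $\tilde p=p$ by randomly rounding $Ea_k$. FedAvg has $a_k=1$. Put $\tau=\eta E$.

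### B. Ordered Rules

*Definition 1:* Fix $\Omega\ge1$. A rule is *ordered* if, whenever $\|w_r\|\le1/\Omega$, there are $\omega_k\in[1,\Omega]$ and $\tilde s_k$ with $|\tilde s_k-s_k|\le\Omega\|g\|^2$ such that

$$\omega_k\tilde s_k>\omega_j\tilde s_j\ \Longrightarrow\ a_k\ge a_j .$$

It is *steep* if, in addition, $\operatorname{osc}(a)\ge\operatorname{osc}(s)/(\Omega\|g\|)$ whenever some $\tilde s_k$ is negative.

The numbers $\omega_k$ and $\tilde s_k$ may change in every round, and nothing else restricts the rule. Any rule whose shares are nondecreasing in $s_k$, or in $\cos\theta_k$, is ordered. An ordered rule that gives no work to clients with $\tilde s_k<0$ is steep for large $\Omega$, because then $\operatorname{osc}(a)\ge1$ while $\operatorname{osc}(s)=O(\|g\|)$. Always selecting the best-aligned client is one example.

By *FedGSNR* we mean the formula of [1, Theorem 1] with population statistics, rescaled to a fixed budget as in the experiments of [1]:

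$$n_k=\frac{\big[s_k+\operatorname{tr}((\Sigma_k\Sigma_g)^{1/2})/B\big]_+}{\|g_k\|^2+\operatorname{tr}(\Sigma_k)/B},\qquad a_k=\frac{n_k}{\bar n},\qquad \bar n=\sum_jp_jn_j .\tag{2}$$

Here $\Sigma_k$ and $\Sigma_g$ are the local and global gradient covariances, and $B$ is the batch size. *Large-batch FedGSNR* sets $B=\infty$ in (2); its local steps may still be noisy.

Take $\tilde s_k$ to be the expression in brackets and $\omega_k$ inversely proportional to the denominator. This shows that (2) meets the conditions for a steep rule wherever $\|w\|^2\ge1/B$, with $\Omega$ independent of $B$.

### C. Rate and Capacity

Let $R_\epsilon=\min\{r:\|w_r\|^2\le\epsilon\}$. We consider the bounds

$$R_\epsilon\le\frac{\log(1/\epsilon)+M}{2\mu\tau},\tag{3}$$

$$R_\epsilon\ge\frac{\log(1/\epsilon)-M}{2\lambda\tau}.\tag{4}$$

We say that (3) or (4) *holds from* $w_0$ if there is an $M$ such that, for all $\eta,\epsilon\in(0,1)$, the inequality has probability at least $1-M\eta/\epsilon$.

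*Definition 2:* A number $\mu>0$ is *achievable* by a rule if, for every $w_0$ in some neighborhood of $w^*$, there is an $M$ such that, for each $\epsilon\in(0,1)$, the probability of (3) tends to one as $\eta\to0$. The *rate* of the rule is the supremum of its achievable numbers.

We will use the coordinates $z=H^{1/2}w$ and the notation

$$b_k=H^{1/2}v_k,\qquad \mathcal N=\{b_1,\dots,b_K\}^\perp .$$

Let $A$ be the compression of $H$ to $\mathcal N$. Substituting $x=H^{1/2}z$ in (1) shows that $\mathcal C$ is the smallest eigenvalue of $A$. Let $P$ be the orthogonal projector onto its eigenspace. Let $\mathcal C'$ be the next larger eigenvalue of $A$, or $\infty$ if there is none.

Let $e_1$ be a unit eigenvector of $H$ for $\lambda_1$, and let $\vartheta$ be its angle with $\mathcal V$. Then $\mathrm{GSNR}_*=\cot\vartheta$ is the largest GSNR of a vector in $\mathcal V$ when the signal direction is $e_1$.

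*Proposition 1:* We have $\lambda_1\le\mathcal C\le\lambda_K$ and

$$\sin^2\vartheta\le\frac{\lambda_1}{\mathcal C}\le\sin^2\vartheta+\frac{\lambda_1}{\lambda_2}\cos^2\vartheta .$$

*Proof:* The first claim is eigenvalue interlacing, since $\mathcal N$ has codimension $K-1$. For a unit vector $x$ with $t=\langle x,e_1\rangle^2$,

$$t/\lambda_1\le x^TH^{-1}x\le t/\lambda_1+(1-t)/\lambda_2 .$$

Both bounds are nondecreasing in $t$, whose maximum over $x\perp\mathcal V$ is $\sin^2\vartheta$. ■

Thus $\mathcal C/\lambda_1\le1+\mathrm{GSNR}_*^2$, and this bound is approached as $\lambda_2/\lambda_1\to\infty$ with $\vartheta$ fixed. In particular, $2\mathcal C<\lambda_1+\lambda_2$ whenever $\lambda_2>(1+2\,\mathrm{GSNR}_*^2)\lambda_1$.

## IV. Ordered Local Updates Lead to Rate Certificates

We first reduce (3) and (4) to differential inequalities, and then construct functions that satisfy them. Below, $c$ denotes a positive constant whose value may change.

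### A. From Certificates to Communication Rounds

Put $X=-\sum_kp_ka_kg_k$ and $\Delta_r=w_{r+1}-w_r$. A dot denotes the derivative in the direction $X$.

*Lemma 1:* Uniformly over rules and over $w_r$ in a bounded set,

$$\mathbb E_r\Delta_r=\tau X+O(\eta^2),\qquad \mathbb E_r\|\Delta_r\|^2=O(\eta^2).$$

Suppose further that $a=a(w_r,\tau r)$ is piecewise constant in time, and Lipschitz in $w$ near a solution $w(t)$, $0\le t\le T$, of $\dot w=X$ with $w(0)=w_0$. Then $\max_{r\le T/\tau}\|w_r-w(\tau r)\|\to0$ in probability as $\eta\to0$.

*Proof:* Condition on the counts and weights. By Assumption 1 and induction over at most $E_{\max}$ steps, each local iterate has mean squared distance $O(\eta^2)$ from $w_r$. Each local step therefore has mean $-\eta g_k+O(\eta^2)$. Summing and averaging gives both estimates.

For the last claim, stop the process when it leaves a tube around the solution. Over $T/\tau$ rounds the biases sum to $O(\eta)$. By Kolmogorov's inequality, the martingale part is uniformly $O(\sqrt\eta)$ in probability. Gronwall's inequality finishes the proof. ■

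Call $Q$ a *certificate for* $\lambda>0$ if $Q(0)=0$, $\nabla Q(0)=0$, and, on some ball about $0$, the gradient of $Q$ is Lipschitz and

$$\dot Q+2\lambda Q\ge c\|w\|^2\tag{5}$$

for all shares that the rule may use at $w$.

*Lemma 2:* Suppose that $\Phi\ge c\|w\|^2$ near $0$ and that $-\Phi$ is a certificate for $\mu$. Then (3) holds from every sufficiently small $w_0$. If $Q$ is also a certificate for some $\lambda\ge\mu$, then (4) holds from every sufficiently small $w_0$ with $Q(w_0)>0$.

*Proof:* Choose a ball $U$ such that the hypotheses hold on $2U$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $U$ and supported in $2U$. Replace each certificate $Q$, including $-\Phi$, by $\chi Q-(1-\chi)$. The gradients are now globally Lipschitz, and $\Phi\ge\phi_0>0$ outside $U$. Let $r_U$ be the first exit time from $U$.

Let $Q$ be any of these certificates, with parameter $\lambda$. Put $m_r=\langle\nabla Q(w_r),\Delta_r-\mathbb E_r\Delta_r\rangle$. For $r<r_U$, Lemma 1 and (5) give

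$$Q(w_{r+1})\ge e^{-2\lambda\tau}Q(w_r)+c\tau\|w_r\|^2+m_r-O(\eta^2+\|\Delta_r\|^2).$$

Fix $N$, put $W_r=e^{2\lambda\tau(r+1)}$ and $W=e^{2\lambda\tau N}$, multiply by $W_r$, and sum over $r<\min(N,r_U)$. The last terms have total expectation $O(\eta W)$. Moreover,

$$\mathbb E_r(W_rm_r)^2\le O(\eta W)\cdot W_r\,c\tau\|w_r\|^2 .$$

The Dubins–Savage inequality [17] states that martingale differences $d_r$ with conditional variances $\sigma_r^2$ satisfy

$$\Pr\Big(\exists n:\ \sum_{r<n}d_r\ge x\sum_{r<n}\sigma_r^2+x'\Big)\le\frac1{1+xx'}\qquad(x,x'>0).$$

Fix $b>0$. Apply this to the stopped sequence $-W_rm_r$, with $x$ a small multiple of $1/(\eta W)$ and $x'=b/2$. Apply Markov's inequality to the last terms. With probability $1-O(\eta W/b)$,

$$e^{2\lambda\tau r}Q(w_r)\ge Q(w_0)-b\qquad\text{for all }r\le\min(N,r_U).\tag{6}$$

For $w_0\ne0$, apply (6) to $-\Phi$ with $b=\Phi(w_0)$. This gives $\Phi(w_r)\le2e^{-2\mu\tau r}\Phi(w_0)$. If $2\Phi(w_0)<\phi_0$, it also gives $r_U>N$. Taking $N=\lceil\log(1/\epsilon)/(2\mu\tau)\rceil$ proves (3) for small $w_0$.

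For (4), take $N=\lceil\log(1/\epsilon)/(2\lambda\tau)\rceil$. Since $\mu\le\lambda$, we again have $r_U>N$ with probability $1-O(\eta/\epsilon)$. Apply (6) to $Q$ with $b=Q(w_0)/2$. As $Q=O(\|w\|^2)$, we obtain $\|w_r\|^2\ge c\,Q(w_0)e^{-2\lambda\tau r}$ for all $r\le N$, which implies (4). ■

### B. Constructing the Certificates

Let $Y(w)$ have columns $g_k-g_K$ for $k<K$. Define

$$V=Y(0),\qquad G=V^THV\succ0,\qquad y=Y^Tg,\qquad u_k=p_k(a_k-1)\quad(k<K).$$

The columns of $V$ form a basis of $\mathcal V$. The budget constraint gives

$$X=-g-Yu,\qquad u^Ty=\sum_{k=1}^Kp_k(a_k-1)s_k .$$

Also $\|u\|\le\min(2,\operatorname{osc}(a))$, and $\|y\|$ is comparable to $\operatorname{osc}(s)$.

*Lemma 3:* Let $p=\min_kp_k$ and $M_1=8\Omega^2/p^2$. If the shares are ordered and $\operatorname{osc}(s)\ge M_1\|g\|^2>0$, then some $\tilde s_k$ is negative and

$$u^Ty\ge\operatorname{osc}(a)\operatorname{osc}(s)/M_1 .$$

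*Proof:* The $p_k$-weighted mean of the $s_k$ is $\|g\|^2$, and both extremes are at least $p\operatorname{osc}(s)$ away from it. Hence

$$\max_k\tilde s_k\ge p\operatorname{osc}(s)/2,\qquad \min_k\tilde s_k\le-p\operatorname{osc}(s)/2 .$$

Some client $i$ with the largest score $\omega_i\tilde s_i$ has the largest share, and $\tilde s_i\ge p\operatorname{osc}(s)/(2\Omega)$. Likewise, some client $j$ has the smallest share and $\tilde s_j\le-p\operatorname{osc}(s)/(2\Omega)$.

Let $a_0=\min\{a_k:\tilde s_k>0\}$. By the ordering, every $(a_k-a_0)\tilde s_k$ is nonnegative. Replacing $s_k$ by $\tilde s_k$ and keeping only the terms $i$ and $j$, we get

$$u^Ty=\sum_kp_k(a_k-a_0)s_k+(a_0-1)\|g\|^2\ge\operatorname{osc}(a)\Big(\frac{p^2\operatorname{osc}(s)}{2\Omega}-2\Omega\|g\|^2\Big).$$

The bracket is at least $p^2\operatorname{osc}(s)/(4\Omega)\ge\operatorname{osc}(s)/M_1$. ■

Put $f=F-F(0)$. The natural certificate is $\|Pz\|^2-f$, but it needs two corrections. Lemma 3 says nothing when the signals are nearly equal. In addition, unequal client Hessians let $u$ affect $Pz$ at leading order. For $0<\delta\le1/4$, define

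$$q=\tfrac12y^TG^{-1}y,\qquad \Phi=f-q+\sqrt{q^2+\delta^2f^2},\qquad \xi=PH^{1/2}(w-YG^{-1}y).$$

Set $D=\operatorname{osc}(a)\operatorname{osc}(s)/(2M_1)$ if $q>\delta f$, and $D=0$ otherwise.

*Lemma 4:* On a ball depending on $\delta$, the functions $\Phi$ and $\|\xi\|^2$ have Lipschitz gradients vanishing at $0$. Moreover, $f\le\Phi\le(1+\delta)f$ and $\xi=Pz+O(\|w\|^2)$. For ordered shares,

$$\dot\Phi\le-z^THz-D+O(\sqrt\delta)\|w\|^2,\tag{7}$$

$$2\xi^T\dot\xi=-2z^TPHz+O(\sqrt\delta)\|w\|^2+O(\|w\|D).\tag{8}$$

The implied constants do not depend on $\delta$.

*Proof:* Near $0$ we have $f=\frac12\|z\|^2+O(\|w\|^3)$ and $\|g\|^2=z^THz+O(\|w\|^3)$. The functions $f,q,\xi$ are $C^2$, and $\nabla f,\nabla q=O(\|w\|)$. As a function of $(q,f)$, the square root has bounded first derivatives and second derivatives $O(1/(\delta f))$. So $\nabla\Phi=O(\|w\|)$, and $\Phi$ has a bounded Hessian on the punctured ball. This proves the regularity, and the bounds on $\Phi$ are immediate.

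Since $X=O(1)$, differentiation gives

$$\dot f=-\|g\|^2-u^Ty,\qquad \dot y=-Gu+O(\|w\|),\qquad \dot q=-u^Ty+O(\|w\|\|y\|).\tag{9}$$

For $w\ne0$, put $\alpha=q/\sqrt{q^2+\delta^2f^2}\in[0,1]$ and $\beta=\delta^2f/\sqrt{q^2+\delta^2f^2}\in[0,\delta]$. Then

$$\dot\Phi=-(1+\beta)\|g\|^2-(\alpha+\beta)u^Ty+O\big((1-\alpha)\|w\|\|y\|\big).$$

We have $(1-\alpha)^2q\le(1-\alpha)q\le\delta f$, so the last term is $O(\sqrt\delta)\|w\|^2$. For the middle term there are two cases.

- If $\operatorname{osc}(s)<M_1\|g\|^2$, then $y=O(\|w\|^2)$. On a small ball, $\alpha\le q/(\delta f)\le\delta$. Thus $D=0$ and the middle term is $O(\delta)\|w\|^2$.
- Otherwise Lemma 3 applies. Since $\alpha>1/2$ when $q>\delta f$, the middle term is at most $-D$.

This proves (7).

Next put $Z=PH^{1/2}Y$. The range of $P$ lies in $\mathcal N$, so $Z(0)=0$. Hence $Z=O(\|w\|)$ and $\xi=Pz-ZG^{-1}y=Pz+O(\|w\|^2)$. Also $\dot Z=O(\|w\|+\|u\|)$. By (9), the terms $Zu$ cancel in

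$$\dot\xi=-PH^{1/2}g-Zu-ZG^{-1}\dot y-\dot ZG^{-1}y=-PHz+O(\|w\|^2+\|u\|\|y\|).$$

Finally, $\|u\|\|y\|$ is $O(\sqrt\delta\|w\|)$ if $q\le\delta f$, and $O(D)$ otherwise. This gives (8). ■

*Lemma 5:* In each of the following cases, $Q=\kappa\|\xi\|^2-\Phi$ is a certificate for $\lambda>0$ for all sufficiently small $\delta$.

| Case | Rule | $\kappa$ | Range of $\lambda$ |
|---|---|---|---|
| (a) | ordered | $0$ | $\lambda<\lambda_1$ |
| (b) | ordered | $1$ | $\mathcal C<\lambda<\lambda_1+\lambda_2-\mathcal C$ |
| (c) | steep | $0$ | $\lambda<\mathcal C$ |
| (d) | steep | any $\kappa\ge1$ | $\mathcal C<\lambda<\mathcal C'$ |

*Proof:* By Lemma 4, on a small ball,

$$\dot Q+2\lambda Q\ge S(z)+\tfrac12D-O(\sqrt\delta)\|w\|^2,\qquad S(z)=z^T(I-2\kappa P)(H-\lambda I)z .\tag{10}$$

The implied constant may depend on $\kappa$ and $\lambda$, but not on $\delta$. We choose $\delta$ first and the radius of the ball afterwards.

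In case (a), $S$ is positive definite, so (10) gives (5).

In case (b), write $z'=Pz$ and $z''=z-z'$. The cross terms cancel, and

$$S(z)=(\lambda-\mathcal C)\|z'\|^2+z''^T(H-\lambda I)z'' .$$

Take a unit vector $e$ in the range of $P$, so that $e^THe=\mathcal C$ and $e\perp z''$. The compression of $H$ to any plane has trace at least $\lambda_1+\lambda_2$. Hence $z''^THz''\ge(\lambda_1+\lambda_2-\mathcal C)\|z''\|^2$, and $S$ is again positive definite.

In cases (c) and (d), for $z\in\mathcal N$,

$$S(z)=(2\kappa-1)(\lambda-\mathcal C)\|z'\|^2+z''^T(A-\lambda I)z'',$$

which is positive definite on $\mathcal N$. Suppose first that $q\le\delta f$. Since $y=V^TH^{1/2}z+O(\|w\|^2)$, the distance from $z$ to $\mathcal N$ is $O(\sqrt\delta\|w\|)$. So $S(z)\ge(c-O(\sqrt\delta))\|w\|^2$, which suffices.

If $q>\delta f$, then $\operatorname{osc}(s)\ge c\sqrt\delta\|w\|\ge M_1\|g\|^2$ on a small ball. Lemma 3 and steepness give $D\ge c\delta\|w\|$. On a smaller ball this dominates the other terms in (10), which are $O(\|w\|^2)$. ■

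## V. Convergence Analysis

### A. The Converse

*Theorem 1:* Suppose Assumptions 1 and 2 hold and $2\mathcal C<\lambda_1+\lambda_2$. For every $\lambda>\mathcal C$ and $\Omega$, there is an open set, containing $\pm te_1$ for all small $t>0$, such that (4) holds from each of its points for every ordered rule. Every ordered rule has rate in $[\lambda_1,\mathcal C]$.

*Proof:* We may assume $\lambda<\lambda_1+\lambda_2-\mathcal C$. By Lemma 2 and cases (a) and (b) of Lemma 5, every $\mu<\lambda_1$ is achievable, and (4) holds from all small $w_0$ with $Q(w_0)>0$.

For a unit vector $e$ in the range of $P$,

$$\mathcal C=e^THe\ge\lambda_2-(\lambda_2-\lambda_1)\langle e,e_1\rangle^2 .$$

The hypothesis therefore gives $\|Pe_1\|^2>1/2$. At $w=\pm te_1$ we have $Q\ge\big(\|Pe_1\|^2-\frac{1+\delta}2-O(t)\big)\|z\|^2$, which is positive for small $\delta$ and $t$.

Taking $\epsilon$ small in (4) shows that no $\mu>\lambda$ is achievable. Now let $\lambda\downarrow\mathcal C$. ■

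The hard starting points lie along the slowest direction of gradient flow, so they are the natural ones late in training. For smooth rules that are fixed in time and treat each client separately, the spectral condition can be dropped.

*Proposition 2:* Under Assumptions 1 and 2, let $a_k\propto\psi_k(s_k,\|g_k\|^2,\|g\|^2)$, where $\psi_k$ is positive, $C^2$, nondecreasing in its first argument, and satisfies $\psi_k(0,\cdot,0)=1$. Then the rate lies in $[\lambda_1,\mathcal C]$. FedAvg has rate $\lambda_1$.

*Proof:* Put $\gamma_k=\partial_1\psi_k(0,\|v_k\|^2,0)\ge0$. Since $s_k=b_k^Tz+O(\|z\|^2)$,

$$\dot z=-Jz+O(\|z\|^2),\qquad J=H+\sum_kp_k\gamma_kb_kb_k^T .\tag{11}$$

Let $P_J$ project onto the lowest eigenspace of $J$. Then $-\|z\|^2$ is a certificate for every $\mu<\lambda_{\min}(J)$, and $2\|P_Jz\|^2-\|z\|^2$ is one for every $\lambda$ slightly above $\lambda_{\min}(J)$. By Lemma 2, the rate is $\lambda_{\min}(J)$. Finally, $J\succeq H$, and the two quadratic forms agree on $\mathcal N$. FedAvg has $J=H$. ■

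### B. FedGSNR Attains the Capacity

A set has *density one at* $w^*$ if the fraction of a ball about $w^*$ that it occupies tends to one as the radius tends to zero.

*Theorem 2:* Suppose Assumptions 1 and 2 hold, and let $0<\mu<\mathcal C<\lambda$. For every steep rule, (3) holds from all $w_0$ near $w^*$, and (4) holds from a set of density one at $w^*$. In particular, large-batch FedGSNR has rate exactly $\mathcal C$. Both bounds also hold for (2) whenever $B\ge1/\epsilon$.

*Proof:* Lemma 2 and case (c) of Lemma 5 give (3). For (4), assume $\lambda<\mathcal C'$ and use case (d). For each $\kappa$, the certificate is positive at all sufficiently small nonzero points of the cone $\|Pz\|^2\ge\|z\|^2/\kappa$. As $\kappa\to\infty$, these cones exhaust all directions outside $\ker P$. The union of the resulting sets of starting points thus has density one.

All constants depend on the rule only through $\Omega$, $E$ and $E_{\max}$. If $B\ge1/\epsilon$, replace (2) by its large-batch form on $\|w\|^2\le\epsilon$. This leaves $R_\epsilon$ unchanged and gives a steep rule with $\Omega$ independent of $B$. ■

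At equal learning rate and budget, the ratio of the rates of FedGSNR and FedAvg is therefore $\mathcal C/\lambda_1\le\min\{1+\mathrm{GSNR}_*^2,\lambda_K/\lambda_1\}$. The particular formula (2) does not affect this ratio, since every steep rule has the same rate.

### C. The Necessity of the Spectral Condition

*Theorem 3:* Let $0<\lambda_1<\mathcal C<\lambda_2$ satisfy $2\mathcal C>\lambda_1+\lambda_2$, and let $\Lambda>0$. There are strongly convex quadratic losses satisfying Assumptions 1 and 2, with these values of $\lambda_1,\lambda_2,\mathcal C$, and an ordered rule with rate at least $\Lambda$. The number of clients depends only on $\lambda_1,\lambda_2,\mathcal C$.

*Proof:* *1) The losses.* Put $m=\sqrt{(\mathcal C-\lambda_1)/(\lambda_2-\mathcal C)}$. The hypothesis says exactly that $m>1$. Choose an odd $K\ge5$ so large that $\rho=\cos^K(\pi/K)$ satisfies $\rho m^2>1$.

Let $H_0$ be the symmetric $2\times2$ matrix with eigenvalues $\lambda_1,\lambda_2$ and eigenvectors $(1,m),(-m,1)$. Its first diagonal entry is $(\lambda_1+m^2\lambda_2)/(1+m^2)=\mathcal C$. Set $d=K$, $p_k=1/K$ and $H=H_0\oplus hI_{K-2}$, where $h>\max(\lambda_2,\Lambda)$.

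Let $\varphi_k=2\pi k/K$. Complete the two sequences $(-\sin\varphi_k)_k$ and $(\cos\varphi_k)_k$ to a basis of the zero-sum sequences in $\mathbb R^K$. Let $c_k\in\mathbb R^{K-3}$ collect the $k$th entries of the added sequences. For $\varepsilon>0$, define

$$b_k=(0,-\sin\varphi_k,\cos\varphi_k,\varepsilon c_k),\qquad F_k(w)=\tfrac12w^THw+b_k^TH^{-1/2}w .$$

The $b_k$ sum to zero and span $\{z_1=0\}$. So Assumption 2 holds, $\mathcal N$ is the first axis, and the capacity is $H_{11}=\mathcal C$.

*2) The rule.* Use $a_k\propto\exp(\gamma_k(\tau r)s_k)$, with positive, periodic, piecewise constant gains $\gamma_k(t)$. This rule is ordered, with $\omega_k$ proportional to $\gamma_k$. Its flow has the linearization (11), with $J$ depending on time.

All gains equal $\varepsilon$ except during *pulses*. A pulse lasts for time $\varepsilon$ and raises the gain of one client, or of all clients, to $K\Gamma/\varepsilon$. Let $\varepsilon\to0$ and then $\Gamma\to\infty$. The linearized propagators have the following limits.

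- An interval of length $t$ without pulses gives $e^{-tH}$.
- A pulse on all clients sets $(z_2,z_3)$ to zero.
- A pulse on client $k$ projects $(z_2,z_3)$ onto the line at angle $\varphi_k$.

In the limit, pulses leave the other coordinates unchanged. Since $K$ is odd, the available lines are those at all multiples of $\pi/K$. Projecting successively onto the lines at angles $\pi/K,2\pi/K,\dots,\pi$ sends $(z_2,0)$ to $(-\rho z_2,0)$. Call these $K$ pulses a *flip*.

*3) One period.* Pulse all clients, wait for time $t_1$, flip, wait for time $t_2$, and pulse all clients again. Consider the limiting map on the first three coordinates.

The first pulse leaves a multiple of $(1,0,0)$. After time $t_1$, the vector $(1,0,0)$ becomes a positive multiple of $(1,m_1,0)$, where $m_1\to m$ as $t_1\to\infty$. Fix $t_1$ with $\rho m_1m>1$.

The flip gives $(1,-\rho m_1,0)$. Its inner product with the slow eigenvector $(1,m,0)$ is negative. Under $e^{-tH}$, its first coordinate therefore starts positive and eventually becomes negative. Let $t_2$ be a time at which it vanishes. The last pulse then leaves zero in all three coordinates.

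The other coordinates are multiplied by $e^{-h(t_1+t_2)}$, which is thus the norm of the limiting period map. Fix $\Gamma$ large and then $\varepsilon$ small. The actual linearized map over one period $T=t_1+t_2+(K+2)\varepsilon$ then has norm below $e^{-\Lambda T}$.

The nonlinear period map fixes $0$ and has this derivative there. All nearby solutions are consequently $O(e^{-\Lambda t})$, and Lemma 1 shows that $\Lambda$ is achievable. ■

## VI. Detailed Analysis of GSNR

### A. Contribution Evaluation

Tan et al. observe that the allocation of FedGSNR grows more uniform during training [1, Fig. 3]. They also read a large GSNR as a sign that local data resemble the global data [1, Sec. VII-B]. In our regime the first observation can be proved. It then reverses the second, when dissimilarity is measured by $\|v_k\|$. Put $\zeta^2=\sum_kp_k\|v_k\|^2$.

*Theorem 4:* Suppose Assumptions 1 and 2 hold. For initial points in a set of density one at $w^*$, the flow $\dot w=X$ of large-batch FedGSNR converges to $w^*$ without reaching it, and for every $k$,

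$$a_k\to1,\qquad \frac{\mathrm{GSNR}_k}{\|g\|}\to\frac{\|\nabla F_k(w^*)\|}{\zeta^2}\qquad(t\to\infty).$$

*Proof:* The field is locally Lipschitz on a punctured ball. Use the starting points from the proof of Theorem 2. Along the flow, $\dot\Phi\le-2\mu\Phi$, so the solution stays where the certificates are valid. Also $Q(w(t))\ge e^{-2\lambda t}Q(w_0)>0$. Hence the solution never reaches $0$, exists for all time, and tends to $0$.

Define

$$\nu=\frac{\|g\|^2}{\sum_jp_j\|g_j\|^2},\qquad \hat s_k=s_k-\nu\|g_k\|^2,\qquad \hat y_k=\hat s_k-\hat s_K\quad(k<K),$$

and put $\ell=(\hat y^TG^{-1}\hat y)^{1/2}$. Then $\nu$ is comparable to $f$. Since $\sum_kp_k\hat s_k=0$, both $\max_k\hat s_k$ and $\max_k|\hat s_k|$ are comparable to $\ell$.

The difference $n_k-\nu=\max(\hat s_k/\|g_k\|^2,-\nu)$ has the sign of $\hat s_k$, and $\bar n=O(f+\ell)$. Therefore

$$u^T\hat y=\frac1{\bar n}\sum_kp_k(n_k-\nu)\hat s_k\ge\frac{c\,\ell^2}{f+\ell}.$$

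The derivative of $\hat y-y$ is $O(\|w\|)$, so (9) gives $\dot{\hat y}=-Gu+O(\|w\|)$. Thus, whenever $\ell>0$,

$$\dot\ell\le-\frac{c\,\ell}{f+\ell}+O(\|w\|).$$

Fix $\varepsilon\in(0,1)$. Since $\dot f=O(\|w\|)$, at all late times with $\ell\ge\varepsilon f$ the derivative of $\ell-\varepsilon f$ is at most $-c\varepsilon/4$. So $\ell-\varepsilon f$ eventually becomes nonpositive and stays so.

It follows that $\hat s_k=o(\nu)$. Hence $n_k/\nu\to1$ and $a_k\to1$. Moreover,

$$\cos\theta_k=\frac{s_k}{\|g_k\|\|g\|}=(1+o(1))\frac{\|g\|\,\|v_k\|}{\zeta^2}.$$

This is positive and tends to zero, so $\cot\theta_k$ has the same asymptotics. ■

*Remark 1:* The covariance terms do not prevent this effect at accurate rest points. If $X=0$ near $w^*$, then $g=-Yu$, so $a_k=1+O(\|g\|)$ for any $B$. With diagonal covariances, the score in [1, Proposition 1] is the cotangent of an angle whose cosine is proportional to $n_k(\|g_k\|^2+\operatorname{tr}\Sigma_k/B)^{1/2}$. Up to relative error $O(\|g\|)$, these cosines are therefore proportional to the root mean square lengths of the clients' stochastic gradients.

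### B. The Role of the Fixed Budget

Algorithm 1 of [1] uses the counts $En_k$ without rescaling, and renormalizes the weights $\tilde p_k$ over clients with $n_k>0$. With fractional counts, its mean flow is $\dot w=-\sum_k\tilde p_kn_kg_k$.

*Corollary 1:* For $B=\infty$ and the initial points of Theorem 4, this flow satisfies $F(w(t))-F(w^*)=\Theta(1/t)$.

*Proof:* Its field is a positive multiple of $X$, with a factor bounded above and below on compact subsets of the punctured ball. It therefore traces the same curve. Eventually every $n_k$ is positive, and the factor is $\bar n=(1+o(1))\|g\|^2/\zeta^2$. Also $u\to0$ and $y=O(\|g\|^2)$. By (9),

$$\frac{df}{dt}=-(1+o(1))\frac{\|g\|^4}{\zeta^2}=-\Theta(f^2).$$

Integrating the derivative of $1/f$ proves the claim. ■

The rescaling introduced for the experiments of [1] is thus needed for exponential convergence of this flow.

## VII. Conclusion

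Near a nondegenerate minimizer, with small learning rates and a fixed budget, large-batch FedGSNR has the explicit rate $\mathcal C$. No ordered rule improves on it when $2\mathcal C<\lambda_1+\lambda_2$, and this threshold cannot be raised. Along the limiting flow from most nearby starts, the same feedback makes GSNR rank the most heterogeneous client first.

The results are local and compare methods at the same learning rate. They do not cover sampling error in the gradient statistics, affinely dependent client gradients, or rankings by time-averaged angles as in [6]. We have not settled the boundary case $2\mathcal C=\lambda_1+\lambda_2$.
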